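# A boundary Palais–Smale condition suffices for the existence of Pareto solutions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kim, Pham and Tuyen proved that a polynomial vector optimization problem has a Pareto solution if its image has a nonempty bounded section and the Palais–Smale condition holds at every level of the corresponding orthant. We show that, with at least two objectives, the condition is needed only on the boundary of that orthant. The same is true of the weak Palais–Smale condition and of $M$-tameness. The result extends to constrained locally Lipschitz problems whose objective is unbounded on each end of the feasible set, and for this class we determine all sets of levels on which it suffices to test these conditions. For polynomial problems we determine all such sets that are closed, and all those in the open orthant that have no bounded component. We also show that, in the equivalence of these conditions with properness, the bounded section can be replaced by one omitted value.

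## 1 Introduction

An optimization problem on an unbounded set can have finite optimal values and no solution. Existence theorems therefore rely on a compactness condition at infinity. This paper asks at which levels of the objective such a condition has to be imposed. We consider
$$\mathrm{Min}_{\,\mathbb{R}^m_+}\{f(x)\mid x\in\Omega\},\tag{VP}$$
where $\Omega\subset\mathbb{R}^n$ is nonempty and closed and $f\colon\mathbb{R}^n\to\mathbb{R}^m$ is locally Lipschitz. We call (VP) a *polynomial problem* if $\Omega=\mathbb{R}^n$ and $f$ is polynomial.

For $m=1$, failure at a single level can destroy existence. The polynomial
$$b(x_1,x_2):=x_1^2+(x_1x_2-1)^2\tag{1}$$
satisfies the Palais–Smale condition at every level except its infimum $0$, which is not attained. See [18] for a full treatment of scalar polynomial problems.

For $m>1$, weak Pareto solutions were obtained under Palais–Smale conditions in [1, 7]. Kim, Pham and Tuyen [13, Theorems 3.2 and 4.1] obtained Pareto solutions of polynomial problems. They fix $t\in f(\mathbb{R}^n)$, put $Q_t:=t-\mathbb{R}^m_+$, and assume:

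- the section $f(\mathbb{R}^n)\cap Q_t$ is bounded;
- the Palais–Smale condition, the weak Palais–Smale condition, or $M$-tameness holds at **every** level in $Q_t$.

Under the first assumption, each of the three conditions is equivalent to properness at the sublevel $t$.

Kim, Mordukhovich, Pham and Tuyen [12] extended this to the general problem (VP). They also characterized existence by requiring, for some $t$, that every level in $Q_t$ where the condition fails be a critical value. Constrained polynomial problems are treated in [4], conditions relative to a subfamily of the objectives in [15, 16], and Newton non-degenerate problems in [11]. As far as we know, all the criteria of Palais–Smale type in this literature impose a requirement throughout the orthant.

**Contribution.** Let $m\ge2$. We use an assumption (A), stated in Section 2, which holds for every non-constant polynomial problem and for every unbounded $f$ on $\Omega=\mathbb{R}^n$, $n\geq 2$.

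(a) The second hypothesis above is needed only on the boundary $\partial Q_t$ (Corollary 4.1). More generally, suppose that the section at some $s\le t$ is nonempty and bounded. Then a Pareto solution exists unless a connected set of levels where the condition fails runs from $Q_s$ to $\partial Q_t$ or to infinity (Theorem 4.1). For example, it suffices that the condition hold at all levels of large norm (Corollary 4.2).

(b) This is optimal. When the section at $t$ is bounded, testing on a set $W$ of levels guarantees existence if and only if $W$ meets every continuum in $Q_t$ from $Q_s\setminus\{s\}$ to $\partial Q_t$. For polynomial problems the answer is the same when $W$ is closed. When $W$ lies in the open orthant and has no bounded component, only polynomial curves have to be met (Theorem 4.2).

(c) For polynomial maps, the equivalence with properness needs only one omitted value in the open orthant, instead of a bounded section (Theorem 3.2).

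Section 2 collects notation and tools. Section 3 studies the levels at which the conditions fail. Section 4 contains the existence theorems and their converses, and Section 5 concludes.

## 2 Preliminaries

Inequalities between vectors are componentwise, and $\mathbf 1:=(1,\dots,1)$. A *continuum* is a nonempty compact connected set. A *box* is a product of non-degenerate compact intervals. For $t\in(\mathbb{R}\cup\{+\infty\})^m$ let
$$Q_t:=\{y\in\mathbb{R}^m\mid y\le t\},\qquad [f(\Omega)]_t:=f(\Omega)\cap Q_t .$$
The second set is the *section* at $t$. A point $x^*\in\Omega$ is a *Pareto solution* if $[f(\Omega)]_{f(x^*)}=\{f(x^*)\}$.

We write $\partial\phi(x)$ for the limiting subdifferential and $N(x;\Omega)$ for the limiting normal cone. The following notions are those of [12]. For polynomial problems they reduce to those of [13].

**Definition 2.1.** For $x\in\Omega$, consider the vectors
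$$\sum_{i=1}^m\lambda_iv^i+w,\qquad \lambda\in\mathbb{R}^m_+,\quad v^i\in\partial f_i(x)\cup\partial(-f_i)(x),\quad w\in N(x;\Omega).$$
The *Rabier function* $\nu(x)$ is the infimum of their norms subject to $\sum_i\lambda_i=1$. The *tangency set* $\Gamma$ consists of those $x$ for which one of these vectors equals $-\mu x$, with $\mu\in\mathbb{R}$ and $(\lambda,\mu)\ne0$.

Let $S_t$ be the set of limits in $\mathbb{R}^m$ of sequences $f(x^k)$ with $x^k\in\Omega$, $\|x^k\|\to\infty$ and $f(x^k)\le t$. Its subsets $\widetilde K_t$, $K_t$, $T_t$ are defined by requiring in addition, respectively,
$$\nu(x^k)\to0,\qquad \|x^k\|\,\nu(x^k)\to0,\qquad x^k\in\Gamma .$$

These three sets are denoted by $\widetilde K_{\infty,\le t}$, $K_{\infty,\le t}$, $T_{\infty,\le t}$ in [12, 13]. They consist of the levels at which the Palais–Smale condition, the weak Palais–Smale condition and $M$-tameness fail. The map is *proper at the sublevel $t$* if $S_t=\emptyset$. We use the subscript $\infty$ when all $t_i=+\infty$.

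All four sets are closed, by a diagonal argument, and $K_t\subset\widetilde K_t$. For polynomial problems also $T_t\subset K_t$ [13, Proposition 3.2]. Directly from the definition,
$$S_t\cap\operatorname{int}Q_s\ \subset\ S_s\ \subset\ S_t\cap\operatorname{cl}[f(\Omega)]_s\qquad(s\le t).\tag{2}$$

The following assumption says that $f$ is unbounded on each end of $\Omega$.

**(A)** *For every $r>0$, each point of $\Omega$ of sufficiently large norm lies in a path component of $\{x\in\Omega\mid\|x\|\ge r\}$ on which $f$ is unbounded.*

For $\Omega=\mathbb{R}^n$ with $n\ge2$, it means just that $f$ is unbounded. It holds for non-constant polynomial problems in every dimension.

We need the following standard facts; see [17, Theorems 3.36, 3.46 and 5.21].

**Lemma 2.1.** *Let $\phi,\phi_1,\dots,\phi_l$ be locally Lipschitz.*

(i) *Each element of $\partial(\max_j\phi_j)(x)$ is a convex combination of vectors $\xi^j\in\partial\phi_j(x)$, one for each index $j$ attaining the maximum.*

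(ii) *If $u$ is a local minimizer of $\phi+\delta\|\cdot-u\|$ on $\Omega$, where $\delta\geq 0$, then $\|\xi+w\|\le\delta$ for some $\xi\in\partial\phi(u)$ and $w\in N(u;\Omega)$.*

(iii) *If $u$ minimizes $\phi$ on $\{x\in\Omega\mid\|x\|=\|u\|\}$, then $0\in\alpha\,\partial\phi(u)+\mu u+N(u;\Omega)$ for some nonzero $(\alpha,\mu)\in\mathbb{R}_+\times\mathbb{R}$.*

The next lemma is a classical form of unicoherence [14, §57]. We recall the proof.

**Lemma 2.2.** *Let $Q\subset\mathbb{R}^m$ be closed and convex, let $C\subset Q$ be nonempty, closed and connected, and let $U$ be a component of $Q\setminus C$. Then the boundary $F$ of $U$ relative to $Q$ is a connected subset of $C$.*

*Proof.* Each component of $Q\setminus C$ is relatively open, and its relative boundary is a nonempty subset of $C$. Hence $Q\setminus U$ is closed and connected, and $F=\operatorname{cl}U\cap(Q\setminus U)$.

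If $F$ is disconnected, there is a continuous $h\colon Q\to[0,1]$ with $h(F)=\{0,1\}$. The map equal to $e^{i\pi h}$ on $\operatorname{cl}U$ and to $e^{-i\pi h}$ on $Q\setminus U$ is continuous. Since $Q$ is convex, it equals $e^{i\pi H}$ for a continuous real function $H$. By connectedness, $H-h$ is constant on $\operatorname{cl}U$ and $H+h$ is constant on $Q\setminus U$. Thus $h$ is constant on $F$, a contradiction. $\square$

## 3 Non-properness values and tangencies

Throughout this section, $t\in(\mathbb{R}\cup\{+\infty\})^m$.

### 3.1 Non-properness values

The first lemma localizes two arguments: minimization on spheres, from [13], and the use of Ekeland's principle, from [12].

**Lemma 3.1.** *The boundary of $S_t$ relative to $Q_t$ is contained in $T_t\cap K_t$.*

*Proof.* Let $y$ belong to this boundary and let $r>0$. Since $S_t$ is closed, there is $z\in(\operatorname{int}Q_t)\setminus S_t$ with $\|z-y\|_\infty<r$. Put $r_i:=\min\{r,t_i-z_i\}>0$ and
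$$\phi(x):=\max_{i}\max\Big\{\frac{f_i(x)-z_i}{r_i},\ \frac{z_i-f_i(x)}{r}\Big\}\ \ge 0.$$
Then $\phi(x)\le1$ if and only if $f(x)$ lies in the box $B:=\{y'\in Q_t\mid\|y'-z\|_\infty\le r\}$. We show that $B$ meets both $T_t$ and $K_t$. This suffices, since these sets are closed and $r$ is arbitrary.

Let $c$ be the lower limit of $\phi(x)$ as $\|x\|\to\infty$ in $\Omega$. We have $c>0$, because $z\in(\operatorname{int}Q_t)\setminus S_t$. A sequence showing that $y\in S_t$ eventually satisfies $\phi\le1$, so $c\le1$. Using that sequence if $c=1$, and one realizing the lower limit if $c<1$, we obtain $x^k\in\Omega$ with
$$\rho_k:=\|x^k\|\to\infty,\qquad\phi(x^k)\le1,\qquad\phi(x^k)\to c .$$

At a point $u\in\Omega$ of large norm we have $\phi(u)>0$. Hence at most one of the two terms with a given index $i$ attains the maximum. By Lemma 2.1(i), every $\xi\in\partial\phi(u)$ has the form
$$\xi=\sum_i\lambda_iv^i,\qquad v^i\in\partial f_i(u)\cup\partial(-f_i)(u),\quad\lambda_i\ge0,\quad\sum_i\lambda_i\ge\frac1r.\tag{3}$$

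First let $u^k$ minimize $\phi$ on $\{x\in\Omega\mid\|x\|=\rho_k\}$. Then $f(u^k)\in B$. By Lemma 2.1(iii) and (3), $u^k\in\Gamma$ for large $k$. Hence $B\cap T_t\ne\emptyset$.

Next put $A_k:=\{x\in\Omega\mid\|x\|\ge\rho_k/3\}$ and $\varepsilon_k:=\phi(x^k)-\inf_{A_k}\phi+1/k$, so that $\varepsilon_k\to0$. Ekeland's principle [5] gives $u^k\in A_k$ such that $\phi(u^k)\le\phi(x^k)$, $\|u^k-x^k\|\le\rho_k/2$, and $u^k$ minimizes
$$\phi+(2\varepsilon_k/\rho_k)\|\cdot-u^k\|$$
on $A_k$. As $\|u^k\|\geq\rho_k/2$, it is a local minimizer on $\Omega$. Lemma 2.1(ii) and (3) give $\nu(u^k)\le2r\varepsilon_k/\rho_k$ for large $k$. Thus $\|u^k\|\nu(u^k)\le3r\varepsilon_k\to0$. Since $f(u^k)\in B$, we get $B\cap K_t\ne\emptyset$. $\square$

**Lemma 3.2.** *Assume (A). Let $D\subset\operatorname{int}Q_t$ be a box and let $v\in S_t\cap\operatorname{int}D$. Then $S_t$ contains a continuum that contains $v$ and meets $\partial D$.*

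*Proof.* Take $x^k\in\Omega$ with $\|x^k\|\to\infty$, $f(x^k)\in\operatorname{int}D$ and $f(x^k)\to v$. By (A), after passing to a subsequence, a path in $\{x\in\Omega\mid\|x\|\ge k\}$ joins $x^k$ to a point that is mapped outside $D$. Stop the path when its image first reaches $\partial D$. This image is a continuum $C_k\subset D$.

A subsequence of $(C_k)$ converges in the Hausdorff metric to a continuum $C$, which contains $v$ and meets $\partial D$. Each point of $C$ is a limit of values in $D\subset Q_t$ taken at points tending to infinity. Hence $C\subset S_t$. $\square$

For polynomial maps more is true. The next lemma is due to Jelonek and Lasoń for generically finite maps, with a better degree bound [10, Theorem 4.4]; see also [9]. Their rescaling argument gives the version we need.

**Lemma 3.3.** *Consider a non-constant polynomial problem of degree $d$, and let $v\in S_t$. There is a non-constant polynomial map $\gamma\colon\mathbb{R}\to\mathbb{R}^m$ of degree at most $d$ with $\gamma(0)=v$ and $\gamma(\mathbb{R})\cap\operatorname{int}Q_t\subset S_t$.*

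*Proof.* Take $x^k$ with $\|x^k\|\to\infty$ and $f(x^k)\to v$. Choose $p\in\mathbb{R}^n$ with $r:=\|f(p)-v\|/2>0$. For large $k$, let $\tau_k\in(0,1)$ be the first $\tau\geq0$ with $\|f(x^k+\tau(p-x^k))-v\|=r$. The polynomial maps
$$\gamma_k(\sigma):=f\big(p+(1-\sigma\tau_k)(x^k-p)\big)$$
have degree at most $d$ and are uniformly bounded on $[0,1]$. Along a subsequence, $\gamma_k\to\gamma$ coefficientwise and $\tau_k\to\tau_*$. Then $\gamma(0)=v$ and $\|\gamma(1)-v\|=r$.

If $\sigma\tau_*\ne1$, the argument of $f$ above tends to infinity. So $\gamma(\sigma)\in S_t$ whenever $\gamma(\sigma)\in\operatorname{int}Q_t$. The one possible exceptional value of $\sigma$ is covered because $S_t$ is closed. $\square$

### 3.2 Connected sets of tangency values

**Definition 3.1.** A subset of $Q_t$ is *escaping* if it is unbounded or meets $\partial Q_t$.

The assumption $m\ge2$ enters through the following fact:
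$$Q_t\setminus\operatorname{int}D\ \text{ is connected for every box } D\subset\operatorname{int}Q_t.\tag{4}$$
Indeed, $\partial D$ is connected, and each point of $Q_t\setminus\operatorname{int}D$ is joined to it by a segment directed towards the centre of $D$.

The next statement resembles Rabinowitz's global alternative in bifurcation theory [19], although the proof is different.

**Theorem 3.1.** *Let $m\ge2$ and assume (A). Let $v\in S_t$, and suppose that the ray $L:=\{v-\tau\mathbf 1\mid\tau\ge0\}$ meets $S_t$ in a bounded set. Then $T_t\cap K_t$ contains an escaping connected set that meets $L$.*

*Proof.* Let $C$ be the component of $S_t$ containing $v$. Let $U$ be the component of $Q_t\setminus C$ containing the far part of $L$, and let $F$ be the boundary of $U$ relative to $Q_t$. By Lemma 2.2, $F$ is a closed connected subset of $C$. It meets $L$, because $L$ meets $U$ and $v\notin U$.

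Suppose that a point of $F$ were interior to $S_t$ relative to $Q_t$. A convex relative neighbourhood of it would then lie in $S_t$, hence in $C$, and would miss $U$. This is impossible. So $F\subset T_t\cap K_t$ by Lemma 3.1.

Suppose that $F$ is not escaping. Then $F\subset\operatorname{int}D$ for some box $D\subset\operatorname{int}Q_t$. By (4), the set $Q_t\setminus\operatorname{int}D$ is connected. It meets $U$ and misses $F$, so it lies in $U$. Consequently $C\subset\operatorname{int}D$, which contradicts Lemma 3.2. $\square$

**Remark 3.1.** Let $v\in\operatorname{cl}f(\Omega)\setminus f(\Omega)$ be an unattained weak Pareto value, so that $f(\Omega)\cap\operatorname{int}Q_v=\emptyset$. Then $L\cap S_\infty=\{v\}$. Under the assumptions of Theorem 3.1, $v$ therefore lies in an *unbounded component* of $T_\infty\cap K_\infty$. For $m\geq2$ this sharpens [13, Theorem 3.1], which places $v$ in $T_\infty$.

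### 3.3 Palais–Smale conditions, $M$-tameness and properness

The following result weakens both the standing hypothesis and the three conditions of [13, Theorem 3.2]. The proof combines the fibration of large spheres, familiar from [3], with a loop space argument in the spirit of Borel and Serre [2].

**Theorem 3.2.** *Let $m\ge2$ and let $f\colon\mathbb{R}^n\to\mathbb{R}^m$ be a non-constant polynomial map. Assume that some $y\in\operatorname{int}Q_t$ is not a value of $f$. The following are equivalent:*

(i) *$f$ is proper at the sublevel $t$;*

(ii) *$\widetilde K_t$ is a compact subset of $\operatorname{int}Q_t$;*

(iii) *$K_t$ is a compact subset of $\operatorname{int}Q_t$;*

(iv) *$T_t$ is a compact subset of $\operatorname{int}Q_t$.*

*In particular, a non-constant polynomial map with $m\ge2$ and bounded $T_\infty$ is proper or surjective.*

*Proof.* The inclusions of closed sets $T_t\subset K_t\subset\widetilde K_t\subset S_t$ give (i)$\Rightarrow$(ii)$\Rightarrow$(iii)$\Rightarrow$(iv).

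Assume (iv). Choose boxes $D',D$ with
$$T_t\cup\{y\}\subset\operatorname{int}D',\qquad D'\subset\operatorname{int}D,\qquad D\subset\operatorname{int}Q_t .$$
By (4) and Lemma 3.1, the set $Q_t\setminus\operatorname{int}D'$ either misses $S_t$ or is contained in it. In the first case $S_t=\emptyset$ by Lemma 3.2. We rule out the second case.

In that case the connected open set $V:=(\operatorname{int}D)\setminus D'$ lies in $S_t$, and its compact closure misses $T_t$. So there is a large $R$ for which
$$P:=\{x\mid\|x\|=R,\ f(x)\in V\}$$
is nonempty and disjoint from $\Gamma$. At each $x\in P$ the vectors $\nabla f_1(x),\dots,\nabla f_m(x),x$ are linearly independent. Hence $f\colon P\to V$ is a proper submersion. By Ehresmann's theorem it is a fibre bundle whose fibre $M$ is a compact manifold.

The inclusion $V\subset\mathbb{R}^m\setminus\{y\}$ is a homotopy equivalence, and the map $f\colon P\to\mathbb{R}^m\setminus\{y\}$ extends to $\mathbb{R}^n$. Therefore the bundle projection is null-homotopic. Its homotopy fibre is thus homotopy equivalent both to $M$ and to $P\times\mathcal L$, where $\mathcal L$ is the based loop space of $V\simeq\mathbb{S}^{m-1}$ [8, Section 4.3].

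The total rational homology of $\mathcal L$ is infinite-dimensional. For $m=2$ there are infinitely many components, and for $m\ge3$ there is a nonzero class in each degree divisible by $m-2$ [8, Section 4.J]. Since $P\ne\emptyset$, this contradicts the compactness of the manifold $M$. $\square$

The omitted value is needed. For a coordinate projection $\mathbb{R}^{m+1}\to\mathbb{R}^m$, the three sets are empty and $S_t=Q_t$.

## 4 Existence of Pareto solutions

### 4.1 Sufficient conditions

This is our main existence result. Only the section at $s$ is assumed to be bounded.

**Theorem 4.1.** *Let $m\ge2$ and assume (A). Let $s\in\mathbb{R}^m$ be such that $[f(\Omega)]_s$ is nonempty and bounded. Let $t\in(\mathbb{R}\cup\{+\infty\})^m$ satisfy $s\le t$, and let $\Lambda$ be any one of $\widetilde K_t$, $K_t$, $T_t$.*

(i) *If no escaping component of $\Lambda$ meets $Q_s$, then $\{x\in\Omega\mid f(x)\le s\}$ is compact.*

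(ii) *If no escaping component of $\Lambda$ meets $Q_s\setminus\{s\}$, then (VP) has a Pareto solution $x^*$ with $f(x^*)\le s$.*

*Proof.* Let $v\in S_s$. Then $v\in S_t$, and $v-\tau\mathbf 1\in\operatorname{int}Q_s$ for $\tau>0$. By (2), the ray $L$ of Theorem 3.1 meets $S_t$ in a bounded set. Since $T_t\cap K_t\subset\Lambda$, that theorem gives an escaping component of $\Lambda$ that meets $L$. Note that $L\subset Q_s$, and that $L\subset Q_s\setminus\{s\}$ if $v\ne s$.

(i) By the above, $S_s=\emptyset$. As the section at $s$ is bounded, the closed set $\{x\in\Omega\mid f(x)\le s\}$ is bounded.

(ii) By the above, $S_s\subset\{s\}$. Let $v$ minimize $y_1+\dots+y_m$ on the compact set $\operatorname{cl}[f(\Omega)]_s$. If $v=s$, the section equals $\{s\}$, so $v\in f(\Omega)$. If $v\ne s$, then $v\notin S_s$. A sequence in $\{x\in\Omega\mid f(x)\le s\}$ whose values tend to $v$ is then bounded, and again $v\in f(\Omega)$.

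Write $v=f(x^*)$ with $x^*\in\Omega$. Any value $f(x)\le v$ with $x\in\Omega$ lies in the section at $s$, so it equals $v$ by minimality. Thus $x^*$ is a Pareto solution. $\square$

For $s<t$, the theorem applies in particular when $\Lambda$ is countable, or when all its components have diameter less than $\min_i(t_i-s_i)$.

The case $s=t$ strengthens [13, Theorem 4.1] and, under (A), [12, Theorem 3.1 and Corollary 4.1].

**Corollary 4.1.** *Let $m\ge2$ and assume (A). Let $t\in\mathbb{R}^m$ be such that $[f(\Omega)]_t$ is nonempty and bounded. The following conditions are equivalent, and each implies that (VP) has a Pareto solution:*

(i) *$f|_\Omega$ is proper at the sublevel $t$;*

(ii) *the Palais–Smale condition holds on the boundary: $\widetilde K_t\cap\partial Q_t=\emptyset$;*

(iii) *the weak Palais–Smale condition holds on the boundary: $K_t\cap\partial Q_t=\emptyset$;*

(iv) *$M$-tameness holds on the boundary: $T_t\cap\partial Q_t=\emptyset$.*

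*Proof.* Condition (i) makes the three sets empty. Conversely, they are bounded by (2). So under any of (ii)–(iv) the corresponding set has no escaping component, and Theorem 4.1 applies with $s=t$. $\square$

In [13, Corollary 4.1], all sections are bounded and the condition holds at all levels. One section and the large levels are enough.

**Corollary 4.2.** *Let $m\ge2$ and assume (A). Suppose that $[f(\Omega)]_s$ is nonempty and bounded for some $s\in\mathbb{R}^m$, and that one of $\widetilde K_\infty$, $K_\infty$, $T_\infty$ is bounded. Then $f|_\Omega$ is proper and (VP) has a Pareto solution.*

*Proof.* Existence follows from Theorem 4.1. Choose a box $D$ whose interior contains whichever of the three sets is bounded. The connected set $\mathbb{R}^m\setminus\operatorname{int}D$ misses the boundary of $S_\infty$, by Lemma 3.1. By (2), it contains points of $\operatorname{int}Q_s$ outside $S_\infty$. Hence $S_\infty\subset\operatorname{int}D$, and $S_\infty=\emptyset$ by Lemma 3.2. $\square$

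**Remark 4.1.** (i) The assumption $m\ge2$ cannot be dropped. Put $q:=x_1x_2-1$, and suppose that $\|x\|\to\infty$ along a sequence on which the polynomial (1) stays bounded. Then $|x_2|\to\infty$ and $x_1=(1+q)/x_2\to0$. If also $\partial b/\partial x_1=2x_1+2x_2q\to0$, then $q\to0$ and $b\to0$. So the Palais–Smale condition fails only at $0$, yet $b$ has no minimizer.

(ii) Assumption (A) cannot be dropped. Take $f=(1+\|x\|^2)^{-1}\mathbf 1$ on $\mathbb{R}^n$ and $t=\mathbf 1$. Then $S_t=\{0\}$ misses $\partial Q_t$, and there is no Pareto solution.

(iii) The theorems of [12] cited above survive if the terms $\partial(-f_i)$ are deleted from Definition 2.1 [12, Remark 3.1]. Ours do not. For $f=(b,b)$, the modified Palais–Smale condition fails only at $(0,0)$.

### 4.2 The sets of levels that must be tested

Fix $m\ge2$ and $s,t\in\mathbb{R}^m$ with $s\le t$.

**Definition 4.1.** Let $W\subset Q_t$.

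(i) $W$ is a *test set* for a class of problems if the following holds in that class. Whenever $[f(\Omega)]_s$ is nonempty, $[f(\Omega)]_t$ is bounded, and one of $\widetilde K_t$, $K_t$, $T_t$ misses $W$, there is a Pareto solution $x^*$ with $f(x^*)\le s$.

(ii) $W$ is a *barrier* if it meets every continuum in $Q_t$ that meets both $Q_s\setminus\{s\}$ and $\partial Q_t$.

(iii) An *exit curve* is a polynomial map $\gamma\colon[0,\infty)\to\mathbb{R}^m$ such that $\gamma(0)\in Q_s\setminus\{s\}$ and some component of $\gamma$ tends to $+\infty$.

The theorem of [13] says that $Q_t$ is a test set for polynomial problems. Each $\partial Q_u$ with $s\le u\le t$ is a barrier.

**Proposition 4.1.** *For every exit curve $\gamma$ there is a polynomial map $f\colon\mathbb{R}^2\to\mathbb{R}^m$ such that $s\in f(\mathbb{R}^2)$, the section at $t$ is bounded, $S_t\subset\gamma([0,\infty))$, and there is no Pareto solution.*

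*Proof.* We adapt the parametrization of the open half-plane in [6]. Put
$$q:=x_1x_2-1,\qquad a:=x_2^2q^2,\qquad b:=x_1^2+q^2,\qquad e:=s-\gamma(0)\in\mathbb{R}^m_+\setminus\{0\},$$
and define
$$f(x):=\gamma(a(x))+b(x)\,e .$$
Then $f(1,1)=s$.

The image of $(a,b)$ is $[0,\infty)\times(0,\infty)$. Indeed, $a\ge0$ and $b>0$. Given $\beta>0$, let $q$ range over $[0,\sqrt\beta)$ and take $x_1=\sqrt{\beta-q^2}$, $x_2=(1+q)/x_1$. Then $b=\beta$, while $a=q^2(1+q)^2/(\beta-q^2)$ ranges over $[0,\infty)$. Hence each value $\gamma(\alpha)+\beta e$ is dominated by the value $\gamma(\alpha)+\beta e/2$, and there is no Pareto solution.

On $\{f\le t\}$ we have $\gamma(a)\le t$, so $a$ is bounded there. Since $e$ has a positive component, $b$ is bounded there too. Thus the section at $t$ is bounded. If $\|x\|\to\infty$ in this set, then $x_1$ and $q$ stay bounded and $|x_2|\to\infty$. Therefore $x_1=(1+q)/x_2\to0$ and $q^2=a/x_2^2\to0$, that is, $b\to0$. This gives $S_t\subset\gamma([0,\infty))$. $\square$

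**Theorem 4.2.** *Let $W\subset Q_t$.*

(i) *$W$ is a test set for the problems satisfying (A) if and only if it is a barrier.*

(ii) *If $W$ is closed, it is a test set for polynomial problems if and only if it is a barrier.*

(iii) *Suppose that $s<t$, that $W\subset\operatorname{int}Q_t$, and that $W$ has no bounded component. Then $W$ is a test set for polynomial problems if and only if it meets every exit curve.*

*Proof.* Constant maps trivially have Pareto solutions, so we disregard them.

*Sufficiency in (i) and (ii).* If the section at $t$ is bounded, the components of $\widetilde K_t$, $K_t$, $T_t$ are continua. An escaping one meets $\partial Q_t$. If it misses the barrier $W$, it therefore misses $Q_s\setminus\{s\}$. Now apply Theorem 4.1(ii).

*Necessity in (i).* Let $C\subset Q_t\setminus W$ be a continuum containing points $v\in Q_s\setminus\{s\}$ and $z\in\partial Q_t$. We measure distances in the maximum norm. For each $k\ge1$, choose a finite sequence in $C$ from $z$ to $v$ that is $1/k$-dense in $C$ and has steps of length at most $1/k$.

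Translate the polygonal line through these points by $(2/k)\mathbf 1$. Then prolong it by the segment from $v+(2/k)\mathbf 1$ to $v_k:=v+(s-v)/k$. Let $c_k\colon[0,1]\to\mathbb{R}^m$ be a piecewise linear parametrization of the result. Each point of $c_k$ other than $v_k$ is strictly greater than some point of $C$. Moreover, $c_k([0,1])\to C$ in the Hausdorff metric.

Choose a positive Lipschitz function $\eta$ on $\mathbb{R}$ that equals $2/k$ on $[4k-1,4k+1]$ for each $k\ge1$. With $p_k:=(4k,0)$, define on $\mathbb{R}^2$
$$f(x):=\begin{cases}c_k(1-\|x-p_k\|)&\text{if }\|x-p_k\|\le1\text{ for some }k\geq1,\\ z+\big(\eta(x_1)+\max\{0,|x_2|-1\}\big)\mathbf 1&\text{otherwise.}\end{cases}$$
This map is locally Lipschitz and unbounded, and $f(p_1)=s$. Outside the discs, $f(x)>z$ and hence $f(x)\notin Q_t$. So the section at $t$ is bounded, and $S_t\subset C$ misses $W$.

Every point of $C$ is a limit of values of $f$. Therefore any value that is strictly greater than a point of $C$ is dominated. The remaining values are the $v_k$, and $v_k$ is dominated by $v_{k+1}$. There is no Pareto solution, so $W$ is not a test set.

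*Necessity in (ii).* Let $W$ be closed and not a barrier. By Proposition 4.1, it suffices to find an exit curve that misses $W$. The components of the relatively open set $Q_t\setminus W$ are path connected. So there is a path $c\colon[0,1]\to Q_t\setminus W$ with $c(0)\le s$ and $c_j(1)=t_j$ for some $j$. Extend it to $[0,3]$ by $c(\sigma):=c(1)+(\sigma-1)\mathbf 1$. The added points lie outside $Q_t$.

Choose $\delta\in(0,1/3)$ such that the distance from $c([0,3])$ to $W$, in the maximum norm, exceeds $3\delta$. By the Weierstrass theorem there is a polynomial map $g$ with $\|g-(c-\delta\mathbf 1)\|_\infty<\delta$ on $[0,3]$. Then $g(0)<s$, and $g_j>t_j$ on $[2,3]$. Put
$$\gamma(\sigma):=g(\sigma)+(2\sigma/5)^N\mathbf 1 .$$
For large $N$, the added term is smaller than $\delta$ on $[0,2]$, so $\gamma([0,2])$ misses $W$. On $[2,3]$ we have $\gamma_j\ge g_j>t_j$. On $[3,\infty)$ we have $2\sigma/5\ge6/5$, so for large $N$ we get $\gamma_j>t_j$ there, and $\gamma_j\to+\infty$. Thus $\gamma$ is an exit curve that misses $W$.

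*Proof of (iii).* Necessity is Proposition 4.1. For sufficiency, consider a polynomial problem satisfying the hypotheses of Definition 4.1(i) that has no Pareto solution with value in $Q_s$.

By Lemma 3.1, $W$ misses the relative boundary of $S_t$. Each component of $W$ therefore lies in $S_t$ or misses it. The components are unbounded and $S_t$ is bounded, so $W\cap S_t=\emptyset$.

As in the proof of Theorem 4.1(ii), there is $v\in S_s\setminus\{s\}$, and $v<t$. Let $\gamma$ be the curve through $v$ given by Lemma 3.3. Suppose that no component of $\gamma$ tends to $+\infty$ as $\sigma\to+\infty$. Then each component is constant or tends to $-\infty$, and not all are constant. An unbounded part of $\gamma$ then lies in $\operatorname{int}Q_t$, hence in $S_t$, which is impossible. So $\gamma|_{[0,\infty)}$ is an exit curve. It misses $W$, because $\gamma(\mathbb{R})\cap\operatorname{int}Q_t\subset S_t$. $\square$

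For $s=t$, part (ii) says that $\partial Q_t$ is the smallest closed test set. Thus the boundary in Corollary 4.1 cannot be replaced by a smaller closed set, even for polynomial maps in two variables.

The next example shows that polynomial problems admit strictly more test sets than Lipschitz problems.

**Example 4.1.** Let $m=2$ and $s<t$. Let $E$ be a circular arc from a point of $\operatorname{int}Q_s$ to a point of $\partial Q_t$, lying in $\operatorname{int}Q_t$ except for this endpoint. The set $W:=(\operatorname{int}Q_t)\setminus E$ is connected and unbounded, and it is not a barrier. It meets every exit curve, because such a curve starts in $\operatorname{int}Q_t$ and a circle contains no non-constant polynomial arc.

So a polynomial problem whose Palais–Smale condition is unknown along $E$, but holds on $W$, still has a Pareto solution under the section hypotheses. A Lipschitz problem need not have one. If $E$ is a line segment instead, Proposition 4.1 shows that a polynomial problem need not have one either.

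The hypothesis on the components in Theorem 4.2(iii) cannot be omitted.

**Example 4.2.** With $b$ as in (1), let
$$f(x):=\big(x_3,\ x_3^2+(x_3x_4-1)^2+x_4^2+b(x_1,x_2)\big),\qquad\psi(u):=u^2+\frac1{1+u^2}.$$
Minimizing in $x_4$ shows that $f(\mathbb{R}^4)=\{y\mid y_2>\psi(y_1)\}$. This set is open, so there is no Pareto solution. Its sections at points of $\mathbb{R}^2$ are bounded.

Consider a sequence tending to infinity on which $f$ is bounded and $\lambda_1\nabla f_1+\lambda_2\nabla f_2\to0$, where $|\lambda_1|+|\lambda_2|=1$. The variables $x_3,x_4$ are bounded, so the $x_3$-component shows that $\lambda_2$ stays away from $0$. Hence $\partial f_2/\partial x_4\to0$ and $\partial b/\partial x_1\to0$. Since $f_2$ is quadratic in $x_4$ with leading coefficient at least $1$, Remark 4.1(i) gives $f_2-\psi(f_1)\to0$. Thus
$$\widetilde K_\infty\subset E:=\{y\mid(y_2-y_1^2)(1+y_1^2)=1\}.$$
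Along a polynomial arc in $E$ both factors are constant, so the arc is constant. For $s=(0,2)$ and $t=(1,3)$, the set $(\operatorname{int}Q_t)\setminus E$ therefore meets every exit curve but is not a test set.

## 5 Conclusions

With two or more objectives, and under (A), an unattained Pareto value forces the Palais–Smale condition and $M$-tameness to fail along an escaping connected set of levels. It is therefore enough to verify these conditions on a barrier, such as the boundary of the orthant. As in [13], the resulting criteria work through the compactness of a sublevel set; what is reduced is the set of levels that must be examined.

For Lipschitz problems satisfying (A), the barriers are exactly the test sets. For polynomial problems we have characterized the test sets in two classes. Examples 4.1 and 4.2 show that neither criterion covers all sets, and a description of arbitrary test sets for polynomial problems remains open.
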